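# Convex minimization by linear multi-step methods with variable step sizes: exact criteria and an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-coefficient linear multi-step methods (LMM) of Pennanen and Svaiter as algorithms for convex minimization in Hilbert spaces. Call an LMM convergent if, for some positive relative error tolerance and every closed convex function with a minimizer, its iterates converge weakly to a minimizer and its proximal steps tend to zero. We characterize the convergent LMMs for constant, for geometrically increasing, and for arbitrary nondecreasing step sizes. In particular, if the step sizes are bounded away from zero and may grow by a factor $r>1$ per iteration, the inertial proximal method is convergent exactly when its inertia is below $(r+1)/(3r-1)$. We also prove that Dahlquist's order barrier holds for convex minimization with unrestricted step-size variation. Under the necessary root conditions, every LMM of order three or more cycles, without errors, on some smooth strongly convex function on some $\mathbb R^d$ with periodic step sizes. So does the inertial method with any inertia in $(1/3,1)$. On the other hand, there are three-step methods that are not A-stable and yet are convergent for all step sizes bounded away from zero.

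**Key words.** proximal point algorithm – linear multi-step method – convex function – variable step size – A-stability – multiplier

## 1. Introduction

Let $X$ be a real Hilbert space, and let $f$ be a proper, lower semicontinuous convex function on $X$ that attains its minimum. We wish to solve

$$\partial f(x)\ni 0. \tag{1}$$

The proximal point algorithm solves (1) for any step sizes $c_k$ bounded away from zero [16]. This freedom matters in multiplier methods, where $c_k$ is a penalty parameter and is commonly driven to infinity.

Pennanen and Svaiter [14] showed that a whole class of *linear multi-step methods* (LMM) enjoys the same freedom for every maximal monotone inclusion. They also observed that a method solving all such inclusions must be A-stable. By Dahlquist's theorem [6], its order is then at most two. The test problems behind this observation are rotations, which are not subdifferentials. So it says nothing about (1), and with constant steps convexity does allow more methods. The question of this paper is how much of that advantage survives when the step size varies.

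We use the relative error form of the LMM [14, Algorithm 3], which goes back to [17]. The enlargement of $\partial f$ is taken to be the $\epsilon$-subdifferential.

**Algorithm 1**

0. Choose $\sigma\in[0,1/4]$ and $x_0,\dots,x_{m-1},w_0,\dots,w_{m-1}\in X$, and let $k=m$;
1. Set
$$s_k=\sum_{j=1}^m(\alpha_jx_{k-j}-\beta_jw_{k-j});$$
2. Choose $c_k>0$ and find $\tilde x_k$, $v_k$ and $\epsilon_k\ge0$ with
$$v_k\in\partial_{\epsilon_k}f(\tilde x_k),\qquad \|c_kv_k+\tilde x_k-s_k\|^2+2c_k\epsilon_k\le\sigma\|\tilde x_k-s_k\|^2;$$
3. Set $w_k=c_kv_k$ and $x_k=s_k-w_k$, increase $k$ and go to 1.

A run with $\sigma=0$ is called *exact*; then $x_k=(I+c_k\partial f)^{-1}(s_k)$. As in [14], the coefficients $\alpha_j,\beta_j$ do not depend on the step sizes.

The best known example with $m=2$ is the inertial proximal method

$$s_k=x_{k-1}+\theta(x_{k-1}-x_{k-2}),\qquad 0\le\theta<1. \tag{2}$$

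With constant steps it solves (1) for every $\theta<1$ [2]. With arbitrary steps bounded away from zero, it solves every solvable maximal monotone inclusion when $\theta<1/3$ [3]. Sufficient growth conditions for inertial methods with increasing steps appear in [4].

Our tool for proving convergence is the multiplier technique of Zames and Falb [18]. Multipliers were applied to multi-step methods by Nevanlinna and Odeh [13], extending Dahlquist's G-stability [7]. They were applied to time-varying gains in [8] and to optimization algorithms in [12]. Further sufficient conditions for multi-step methods on gradient systems are given in [5, 10]. In the converse direction, Kharitenko and Scherer [11] proved that the multiplier test is exact for a stable linear system with a time-invariant gradient nonlinearity of arbitrary dimension. Cycles of the heavy-ball method with a constant step were constructed in [9]. We know of no earlier converse results of this kind for varying step sizes.

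We prove the following, with "convergent" understood as in Definition 1 below.

- For constant, geometrically increasing, or nondecreasing step sizes, an LMM is convergent if and only if it satisfies two root conditions and has a multiplier of a specified type (Theorem 2).
- For step sizes with $\inf c_k>0$ and $c_{k+1}\le rc_k$, where $r>1$, method (2) is convergent if and only if $\theta<(r+1)/(3r-1)$. Above this value, exact iterates can tend to infinity in $\ell^2$ (Corollary 1). The constants $1$ and $1/3$ of [2, 3] are thus the two ends of one sharp curve.
- Suppose an LMM satisfies the root conditions and has two steps or order at least two. Then it has an exact cycle on some smooth strongly convex function in finite dimensions, with periodic step sizes, if and only if it is not A-stable (Theorem 3). Hence convexity does not remove Dahlquist's barrier.

For completely arbitrary step sizes we obtain a full criterion only when $m\le2$ (Corollary 2). Proposition 1 shows that A-stability cannot be the general answer.

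Section 2 proves convergence from a multiplier, and Section 3 proves the converse. Section 4 constructs the cycles. Section 5 gives the convergent methods that are not A-stable.

## 2. Convergence from a multiplier

**Definition 1.** A run of Algorithm 1 *converges* if $x_k$, $\tilde x_k$ and $s_k$ converge weakly to one minimizer of $f$, and $w_k\to0$ strongly. An LMM is *convergent* for a family of step-size sequences if there is a $\sigma>0$ such that every run with step sizes in that family converges, for all $X$, $f$ and starting values.

This is the conclusion of [14, Theorem 2]. Define

$$p(t)=1-\sum_{j=1}^m\alpha_jt^j,\qquad q(t)=1+\sum_{j=1}^m\beta_jt^j .$$

We let $t$ act on sequences as the backward shift, $(tx)_k=x_{k-1}$. Steps 1 and 3 then say that

$$(px+qw)_k=0\qquad (k\ge m). \tag{3}$$

Put $e_k=\tilde x_k-x_k$. Step 2 gives $\|\tilde x_k-s_k\|\le2\|w_k\|$, and hence

$$\|e_k\|^2+2c_k\epsilon_k\le4\sigma\|w_k\|^2. \tag{4}$$

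The following root conditions are necessary for convergence, whatever the step sizes.

**(S)** $p(t)=(1-t)p_0(t)$, and the polynomials $p_0$ and $q$ have no zeros with $|t|\le1$.

To see this, let $f$ be the indicator function of a point $\bar x\neq0$. Exact runs eventually satisfy $qw=-p(1)\bar x$. So $w_k\to0$ for all starting values forces $p(1)=0$ and the condition on $q$. Taking $f=0$ gives the condition on $p_0$.

Assume (S). On the unit circle, with $t=e^{-i\omega}$, we have an expansion

$$p\bar q=ia\omega+b\omega^2+O(\omega^3),\qquad a=p_0(1)q(1)>0,\quad b\in\mathbb R. \tag{5}$$

The method is *A-stable* exactly when $\operatorname{Re}(p\bar q)\ge0$ on the circle. It has *order* at least $j$ if $p(e^{-z})/q(e^{-z})$ is a constant multiple of $z$ up to $O(z^{j+1})$. Order at least two implies $b=0$.

**Definition 2.** A *multiplier* is a Laurent polynomial

$$M(t)=h_0+\sum_{n\ne0}h_n(1-t^n),\qquad h_n\ge0\quad(n\in\mathbb Z).$$

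It is *admissible* if the trigonometric polynomial

$$\Phi_M(t)=\frac{\operatorname{Re}\big(p(t)\overline{q(t)M(t)}\big)}{|1-t|^2}$$

is positive on the whole unit circle.

By (5),

$$\Phi_M(1)=bh_0+a\sum_n nh_n. \tag{6}$$

For a minimizer $\bar x$, define

$$G_k(\bar x)=\langle w_k,\tilde x_k-\bar x\rangle+c_k\epsilon_k\ \ge\ c_k\big(f(\tilde x_k)-\min f\big)\ \ge0 .$$

**Lemma 1.** *Suppose $p=(1-t)p_0$, where $p_0$ has no zeros with $|t|\le1$, and $\inf c_k>0$. A run converges if $\{\tilde x_k\}$ is bounded, $w_k\to0$, and $\sum_kG_k(\bar x)<\infty$ for every minimizer $\bar x$.*

*Proof.* We have $f(\tilde x_k)\to\min f$, so all weak cluster points of $\{\tilde x_k\}$ are minimizers. By (4), $x_k-\tilde x_k\to0$ and $s_k-x_k\to0$.

Let $\bar x,\bar y$ be two cluster points. The sequence $\langle w_k,\bar x-\bar y\rangle=G_k(\bar y)-G_k(\bar x)$ is absolutely summable. By (3) and the assumption on $p_0$, so is $\langle x_k-x_{k-1},\bar x-\bar y\rangle$. Thus $\langle x_k,\bar x-\bar y\rangle$ has a limit, which implies $\bar x=\bar y$. $\square$

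**Theorem 1.** *Consider Algorithm 1 and assume that*

1. *(S) holds and $M$ is an admissible multiplier;*
2. *$\inf c_k>0$;*
3. *$\sum_{n\ne0}h_n(c_{k+n}-c_k)\le h_0c_k$ for all large $k$.*

*There is a $\sigma>0$, depending only on $p$, $q$ and $M$, for which every run converges. Moreover, $\sum\|w_k\|^2<\infty$ and $\sum c_k(f(\tilde x_k)-\min f)<\infty$.*

*Proof.* Discard finitely many iterations, so that condition 3 holds for $k\ge m$. It remains true if we put $c_k=0$ for $k<m$. Increasing $h_0$ slightly preserves admissibility. After doing so and rescaling, we have $M=1-\sum_{n\neq0}h_nt^n$ and, for some $\eta>0$,

$$\sum_{n\ne0}h_n\le1-\eta,\qquad\sum_{n\ne0}h_nc_{k+n}\le(1-\eta)c_k\quad(k\ge m). \tag{7}$$

Fix a minimizer. By translation we may assume that it is $0$ and that $f(0)=0$.

Let $K\ge2m$. Define $(z_k,F_k)=(0,0)$ for $k<m$, and $(z_k,F_k)=(\tilde x_k,f(\tilde x_k))$ for $m\le k\le K$. Continue both sequences by requiring

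$$(Mz)_k=0,\qquad (MF)_k=0\qquad(k>K). \tag{8}$$

To solve (8), start from zero and iterate the map $z_k\mapsto\sum_{n\ne0}h_nz_{k-n}$ on the indices $k>K$, and likewise for $F$. By (7), this map is a contraction in $\ell^1$ and in $\ell^1$ with weights $c_k$. Each new $z_k$ is a convex combination of old ones and $0$. So the limit satisfies $0\le f(z_k)\le F_k$ for all $k$, and

$$\|z_{K+1}\|\le(1-\eta)B_K,\qquad\text{where } B_K=\max_{m\le k\le K}\|\tilde x_k\|. \tag{9}$$

For $m\le k\le K$, apply the $\epsilon_k$-subgradient inequality at the points $z_{k-n}$ with weights $h_n$, and at $0$ with weight $1-\eta-\sum_{n\ne0}h_n$. This gives

$$\langle w_k,(Mz)_k\rangle\ge\eta\, G_k(0)+c_k\big((M-\eta)F\big)_k-c_k\epsilon_k .$$

By (8) and (7),

$$\sum_{k=m}^Kc_k\big((M-\eta)F\big)_k\ge\sum_{k\ge m}c_k\big((M-\eta)F\big)_k=\sum_{k\ge m}F_k\Big((1-\eta)c_k-\sum_{n\ne0}h_nc_{k+n}\Big)\ge0 .$$

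Therefore

$$\eta\sum_{k=m}^KG_k(0)\le\sum_{k=m}^K\langle w_k,(Mz)_k\rangle+\sum_{k=m}^Kc_k\epsilon_k. \tag{10}$$

Replace $w$ and $e$ by zero outside $[m,K]$. The power series $P=p/q$ has exponentially decaying coefficients. By (3),

$$w_k=(-Pz+Pe+d)_k\qquad(k\le K),$$

where $d\in\ell^1$ vanishes for $k<m$ and depends only on the starting values. Put $\Delta=\|(1-t)z\|_2$. Since $|P|\le C|1-t|$ on the circle,

$$\|w\|_2\le C(\Delta+2\|e\|_2)+\|d\|_1.$$

For small $\sigma$, (4) then gives

$$\|w\|_2\le2C\Delta+2\|d\|_1. \tag{11}$$

By (8), the first sum on the right of (10) equals $\sum_{k\in\mathbb Z}\langle(-Pz+Pe+d)_k,(Mz)_k\rangle$. By Parseval's identity, it is at most

$$-\delta\Delta^2+2C\|e\|_2\Delta+2\|d\|_1B_K,\qquad\text{where }\delta=\min_{|t|=1}\Phi_M/|q|^2>0 .$$

By (4) and (11), the terms containing $e$ and $\epsilon_k$ are $O(\sqrt\sigma)(\Delta^2+\|d\|_1^2)$, with a constant depending only on $p$ and $q$. Hence, for small $\sigma$,

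$$\frac\delta2\Delta^2+\eta\sum_{k=m}^KG_k(0)\le C'(1+B_K), \tag{12}$$

with $C'$ independent of $K$.

Whenever $\|\tilde x_K\|=B_K$, (9) gives $\Delta\ge\eta B_K$. So (12) shows that $\{\tilde x_k\}$ is bounded. Then (12) and (11) give $\sum G_k(0)<\infty$ and $\sum\|w_k\|^2<\infty$. The minimizer was arbitrary, and Lemma 1 applies. $\square$

*Example 1.* The third-order backward differentiation formula has $p=(11-18t+9t^2-2t^3)/11$ and $q=1$. The multiplier $M=1-t/10$, of the type used in [13], gives

$$\Phi_M=(9-26\cos\omega+20\cos^2\omega)/55>0.$$

So this method is convergent for step sizes with $\inf c_k>0$ and $c_{k+1}\le10c_k$.

## 3. Necessity of the multiplier

For $1\le r<\infty$, let $\mathcal C_r$ be the family of step sizes $c_k=cr^k$ with $c>0$. Call $M$ an *$r$-multiplier* if $M(r)\ge0$. Let $\mathcal C_\infty$ be the family of all nondecreasing step sizes. Call $M$ an *$\infty$-multiplier* if $h_n=0$ for all $n>0$. In each case, an $r$-multiplier satisfies condition 3 of Theorem 1 on $\mathcal C_r$.

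Our test problems are built from stationary sequences. Let $g\ge0$ be an even trigonometric polynomial. Choose $u_k\in\ell^2$, $k\in\mathbb Z$, such that $\langle u_i,u_j\rangle$ is the mean of $t^{i-j}g$ over the circle. Then

$$R(n):=\langle-(pu)_k,(qu)_{k-n}\rangle=-\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}(p\bar q\,t^{-n})\,g\,d\omega$$

does not depend on $k$, and vanishes for large $|n|$.

For finite $r$, we say that $g$ is an *$r$-obstruction* if there is a number $F$ with

$$0<F<R(0),\qquad R(0)-R(n)>F(1-r^n)\quad(n\ne0). \tag{13}$$

We say that $g$ is an *$\infty$-obstruction* if $R(0)>0$ and $R(0)>R(n)$ for all $n<0$. An $\infty$-obstruction is also an $r$-obstruction for large finite $r$: first take $F$ small, and then take $r$ large.

**Lemma 2.** *If $1<r<\infty$ and there is an $r$-obstruction, then there are a Lipschitz convex function on $\ell^2$, minimized at $0$, and an exact run with $c_k=r^k$ such that $\|x_k\|\to\infty$ geometrically.*

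*Proof.* For $1<\lambda<r$, put $y_k=\lambda^ku_k$, $x=qy$ and $w=-py$. Then (3) holds, and

$$\langle w_k,x_{k-n}\rangle=\lambda^{2k}R_\lambda(n).$$

The functions $R_\lambda$ are supported in a fixed finite set and tend to $R$ as $\lambda\to1$. So for $\lambda$ close to $1$,

$$R_\lambda(0)>F,\qquad R_\lambda(0)-R_\lambda(n)>F\big(1-(r/\lambda^2)^n\big)\quad(n\ne0).$$

Let $F_k=F\lambda^{2k}r^{-k}$ and $L_k(x)=F_k+r^{-k}\langle w_k,x-x_k\rangle$. The inequalities above say that $L_k(0)<0$, and that $L_k(x_j)<F_j$ for $j\ne k$. Hence

$$f=\max\Big\{0,\ \sup_{k\ge0}L_k\Big\}$$

is minimized at $0$, and satisfies $f(x_k)=F_k$ and $r^{-k}w_k\in\partial f(x_k)$ for $k\ge0$. It is Lipschitz because $\lambda<r$. Finally, $\|x_k\|=\lambda^k\|x_0\|$, and $x_0\ne0$ since $R_\lambda(0)>0$. $\square$

In the next lemma a multiplier may have infinitely many terms. Since $|\Phi_{1-t^n}|\le C|n|$, the series for $\Phi_M$ converges uniformly when $\sum|n|h_n<\infty$.

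**Lemma 3.** *Assume (S), and let $1<r\le\infty$. If there is no $r$-obstruction, then there is an $r$-multiplier, possibly with infinitely many terms, such that*

$$h_0>0,\qquad\sum_n|n|h_n<\infty,\qquad\Phi_M\ge0 .$$

*Proof.* Let $r$ be finite. To each $g$ and each $F\in\mathbb R$ associate the function

$$\psi(n)=\frac{R(0)-R(n)-F(1-r^n)}{\max\{1,r^n\}}\qquad(n\ne0).$$

It extends continuously to the compact space $(\mathbb Z\setminus\{0\})\cup\{\pm\infty\}$, with $\psi(-\infty)=R(0)-F$ and $\psi(+\infty)=F$. These functions form a convex cone, and by assumption none of them is everywhere positive. By the Hahn–Banach theorem, there is a nonzero nonnegative finite measure under which all of them have nonpositive integral.

Write its masses as $h_n\max\{1,r^n\}$ at $n$, $h_0$ at $-\infty$, and $h_\infty$ at $+\infty$. Form $M$ from the numbers $h_n$, $n\in\mathbb Z$. Since $F$ is arbitrary, its coefficient in the integral vanishes, that is, $M(r)=h_\infty\ge0$. In particular, the $h_n$, $n\in\mathbb Z$, are not all zero. Since $g$ is arbitrary,

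$$\operatorname{Re}(p\bar q)\operatorname{Re}M+\operatorname{Im}(p\bar q)\sum_nh_n\sin n\omega=\operatorname{Re}(p\bar q\bar M)\ge0. \tag{14}$$

For $r=\infty$, take $F=0$ and use only the indices $n<0$ and $-\infty$. The same argument gives a nonzero $\infty$-multiplier satisfying (14).

By (5) and (14), $\sum h_n\sin n\omega\ge-C\omega$ for small $\omega>0$. Integrating, and using $\sum_{n>0}nh_n<\infty$, we obtain

$$\sum_{n<0}h_n\frac{1-\cos n\omega}{|n|}\le C'\omega^2 .$$

Fatou's lemma gives $\sum|n|h_n<\infty$. Thus $\Phi_M$ is continuous and nonnegative, and (6) holds.

For finite $r$, Bernoulli's inequality gives

$$0\le M(r)\le h_0-(r-1)\sum_nnh_n, \tag{15}$$

where the second inequality is strict unless $h_n=0$ for all $n\ne0,1$. Suppose that $h_0=0$. Then $\sum nh_n\ge0$ by (6). This forces all $h_n$ to vanish, by (15) if $r$ is finite and directly if $r=\infty$. That is a contradiction. $\square$

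**Theorem 2.** *Let $1\le r\le\infty$. An LMM is convergent for $\mathcal C_r$ if and only if it satisfies (S) and has an admissible $r$-multiplier.*

*If $r>1$, (S) holds, and no such multiplier exists, then for every $\sigma\in(0,1/4]$ there is an unbounded run on a Lipschitz convex function on $\ell^2$, with geometric step sizes in $\mathcal C_r$.*

*Proof.* Sufficiency is Theorem 1, and (S) is necessary. So assume (S), and that no $r$-multiplier is admissible.

Let $r>1$. For small $\eta>0$, the LMM defined by $p$ and $q_\eta=(q-\eta p)/(1-\eta)$ satisfies (S). We claim that it has an $r$-obstruction. Otherwise Lemma 3 gives an $M$ with $\operatorname{Re}(p\bar q_\eta\bar M)\ge0$. For the original method, this means

$$\Phi_M\ge\eta|p_0|^2\operatorname{Re}M\ge\eta h_0|p_0|^2>0 .$$

Truncating $M$ far enough and increasing $h_0$ slightly gives an admissible $r$-multiplier, contrary to assumption.

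By Lemma 2, the perturbed method has an unbounded exact run $(\tilde x,w')$ for some $f$. Put $w=w'/(1-\eta)$ and $x=\tilde x-\eta w$. Then $px+qw=p\tilde x+q_\eta w'=0$. With $s=x+w$ we have

$$w+\tilde x-s=\eta w,\qquad\tilde x-s=-(1-\eta)w .$$

This is a run of the original method on $f/(1-\eta)$, with $\epsilon_k=0$, as soon as $\eta^2/(1-\eta)^2\le\sigma$.

Now let $r=1$. The functions $\Phi_M$ form a convex cone that contains no positive function. So there is a symmetric probability measure $\mu$ on the circle with $\int\Phi_M\,d\mu\le0$ for every multiplier. Choose vectors $u_k$ in a real Hilbert space with $\langle u_i,u_j\rangle=\int t^{i-j}d\mu$. Put $w=-p_0u$, and choose $x$ with $(1-t)x=qu$. Then (3) holds, and

$$\langle w_k,x_k-x_{k-n}\rangle=-\int\Phi_{1-t^n}\,d\mu\ge0\qquad(n\ne0).$$

So $(x,w)$ is an exact run for the indicator function of the closed convex hull of $\{x_k\}$. It does not converge, because $\|w_k\|^2=\int|p_0|^2d\mu>0$ for all $k$. $\square$

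The case $r=1$ is a counterpart, for systems with the root $t=1$, of the result in [11]. The other cases give sharp limits on the growth of the step sizes.

**Corollary 1.** *Let $1<r<\infty$. The inertial method (2) is convergent for the step sizes with $\inf c_k>0$ and $c_{k+1}\le rc_k$ if and only if*

$$\theta<\frac{r+1}{3r-1}.$$

*If $\theta$ exceeds this number, there is an exact run with $c_k=r^k$, on a Lipschitz convex function on $\ell^2$, for which $\|x_k\|\to\infty$.*

*Proof.* Here $p=(1-t)(1-\theta t)$, $q=1$, $a=1-\theta$ and $b=(1-3\theta)/2$. For $M=1-t/r$, condition 3 of Theorem 1 reads $c_{k+1}\le rc_k$, and

$$2\Phi_M=(1+\theta)(1+1/r)-2\theta(1+\cos\omega).$$

This is positive when $\theta<(r+1)/(3r-1)$.

Conversely, (6) and (15) give

$$\Phi_M(1)\le h_0\Big(b+\frac a{r-1}\Big)=h_0\,\frac{r+1-\theta(3r-1)}{2(r-1)}$$

for every $r$-multiplier. If $\theta\ge(r+1)/(3r-1)$, none is admissible, and Theorem 2 applies. If the inequality is strict, the conclusion of Lemma 3 is impossible. So an $r$-obstruction exists, and Lemma 2 applies. $\square$

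**Corollary 2.** *An LMM with $m\le2$ is convergent for all step sizes with $\inf c_k>0$ if and only if it satisfies (S) and $b>0$.*

*Proof.* By (6), an admissible $\infty$-multiplier requires $b>0$. For the converse, consider the constant multiplier $M=1$. When $m\le2$, the function $\Phi_1$ is affine in $\cos\omega$. Its value at $t=1$ is $b$. Its value at $t=-1$ is $p_0(-1)q(-1)/2$, which is positive by (S). So $M=1$ is admissible when $b>0$, and condition 3 of Theorem 1 holds for all step sizes. $\square$

## 4. Periodic step sizes and the order barrier

The runs of Lemma 2 use infinitely many dimensions and unbounded step sizes. When $b\le0$, failure occurs without either.

We use Bernstein's theorem (see [15]): a polynomial that is positive on $[0,1]$ is, for every large $\ell$, a combination of $t^j(1-t)^{\ell-j}$, $0\le j\le\ell$, with nonnegative coefficients.

**Theorem 3.** *Assume (S), and that $m\le2$ or $b\le0$. Then the following are equivalent.*

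1. *The method is not A-stable.*
2. *There are a dimension $d$, a strongly convex $C^\infty$ function on $\mathbb R^d$ with Lipschitz gradient, and periodic step sizes $c_k>0$, for which Algorithm 1 has an exact run that is periodic and not constant.*

*Proof.* For a run as in statement 2, with minimizer $\bar x$, the sum of $\langle w_k,x_k-\bar x\rangle$ over a period is positive. If the method were A-stable, this sum would be nonpositive by (3) and the discrete Parseval identity. So 2 implies 1.

Assume 1. If $m\le2$, the proof of Corollary 2 shows that $b<0$. So $b\le0$ in all cases. We first construct a solution of (3) with $w$ supported in $[1,2N]$ such that

$$S_{ij}:=\langle w_i,x_i-x_j\rangle>0\qquad(1\le i<j\le2N). \tag{16}$$

It will be the orthogonal sum of two solutions. One satisfies (16) with an exponentially large margin in the middle of the interval. The other satisfies it near the ends, and violates it only polynomially in the middle. Write $\rho_i=\min\{i,2N-i\}$. Constants below do not depend on $N$.

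*Step 1: the middle.* There is an $\infty$-obstruction. Otherwise Lemma 3, (6) and $b\le0$ would give a positive constant multiplier with $\Phi_M\ge0$, and the method would be A-stable.

Let $u$ be the stationary sequence of this obstruction. Choose $D$ and $\delta>0$ such that $\langle u_i,u_j\rangle=0$ for $|i-j|>D$, and $R(0)-R(n)\ge2\delta$ for all $n<0$. For $\lambda>1$, put

$$y_k=\lambda^{\rho_k}u_k\quad(1\le k\le2N-m),\qquad y_k=0\quad\text{otherwise}.$$

The sequences $x'=qy$ and $w'=-py$ satisfy $px'+qw'=0$ and are supported in $[1,2N]$.

We have $\langle w_i',x_j'\rangle=0$ for $j>i+D+m$. The remaining products with $j\ge i$ involve only those $y_k$ with $i-m\le k\le i+D+m$. For these $k$, the ratio $\lambda^{\rho_k}/\lambda^{\rho_i}$ lies between $\lambda^{-D-m}$ and $\lambda^{D+m}$. Fixing $\lambda$ close to $1$, we obtain for all $j>i$

$$S'_{ij}\ge\delta\lambda^{2\rho_i}\quad\text{if }\rho_i>D+2m,\qquad S'_{ij}\ge-C_0\quad\text{otherwise}. \tag{17}$$

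*Step 2: the ends.* This solution is scalar. By (S),

$$\frac qp=\frac\gamma{1-t}+\sum_{j\ge0}\kappa_jt^j,\qquad\gamma=\frac{q(1)}{p_0(1)}>0,$$

with exponentially decaying $\kappa_j$. Taking real parts on the circle and letting $t\to1$, we find

$$\kappa:=\sum_j\kappa_j=\frac b{p_0(1)^2}-\frac\gamma2<0 .$$

Both $p_0$ and $q$ are positive on $[0,1]$ and equal $1$ at $0$. By Bernstein's theorem, there is an $\ell\ge2$ for which all Taylor coefficients of $p_0/(1-t)^{\ell+1}$ and of $q/(1-t)^{\ell+1}$ are at least $1$. In both series the coefficient of $t^{k-1}$ has exact order $k^\ell$. Let $\pi_k$ be this coefficient in the first series. Define

$$w''_k=\nu\pi_k\quad(1\le k\le N),\qquad w_k''=-1\quad(N<k\le2N),$$

and $w_k''=0$ otherwise, with $\nu$ chosen so that $\sum w_k''=0$. Then $\nu$ has exact order $N^{-\ell}$, and $w''_k=O(1)$. Put $x''=-(q/p)w''$, that is,

$$x_k''=-\gamma\sum_{j\le k}w_j''-\sum_{j\ge0}\kappa_jw''_{k-j}.$$

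This sequence is $O(N)$, vanishes for $k\le0$, and decays exponentially after $2N$.

For $1\le k\le N$, the difference $x''_{k-1}-x''_k$ is $\nu$ times the coefficient of $t^{k-1}$ in $q/(1-t)^{\ell+1}$. So $x''$ decreases by at least $\nu$ in each of these steps. Also, for $k\le\sqrt N$,

$$x_k''=O(\nu N^{(\ell+1)/2})=o(1).$$

For $N<k\le2N$ we have $x_k''=-\gamma(2N-k)+O(1)$. Uniformly for $3N/2\le k\le2N$, this sharpens to

$$x''_k=-\gamma(2N-k)+\kappa+o(1).$$

Hence, for large $N$, we have $x_k''\le\kappa/2<0$ throughout $(N,2N]$. Moreover, $x''$ increases by at least $\gamma/2$ per step on $[3N/2,2N]$. Since $w_i''\ge\nu$ on $[1,N]$, it follows that for $1\le i<j\le2N$,

$$S''_{ij}\ge\nu^2\quad\text{if }\rho_i\le\sqrt N,\qquad S_{ij}''\ge-C_1N\quad\text{otherwise}. \tag{18}$$

*Step 3: a periodic solution.* Let $x=(x',\Lambda x'')$ and $w=(w',\Lambda w'')$, where $\Lambda^2=(C_0+1)/\nu^2$. Then $S_{ij}=S'_{ij}+\Lambda^2S''_{ij}$. By (17) and (18), $S_{ij}\ge1$ if $\rho_i\le\sqrt N$. Otherwise, for large $N$,

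$$S_{ij}\ge\delta\lambda^{2\sqrt N}-O(N^{2\ell+1})>0 .$$

Fix such an $N$. All the vectors lie in a finite-dimensional space, which we identify with $\mathbb R^d$.

Replace $x_k$ by $\sum_{l\in\mathbb Z}x_{k+ln}$, and $w_k$ likewise. The result is an $n$-periodic solution of (3) with $w_k=0$ for $2N<k\le n$. Because the original $x$ decays exponentially, (16) still holds when $n$ is large.

*Step 4: the function.* We follow Afriat's construction [1]. Let $F>0$ be the least of the numbers in (16). For $1\le i\le2N$, put $c_i=r^i$ and

$$L_i(x)=r^{-i}\big(F+\langle w_i,x-x_i\rangle\big).$$

For $j>i$ we have $L_i(x_j)\le0<L_j(x_j)$. For $j<i$ we have $L_i(x_j)<L_j(x_j)$ once $r$ is large. So for small $\mu>0$, the maximum

$$\max_i\Big\{L_i(x)+\frac\mu2\|x-x_i\|^2\Big\}$$

is attained near $x_i$ by the $i$th term alone. This maximum is $\frac\mu2\|x\|^2$ plus a polyhedral convex function. Convolve it with an even mollifier of small support. We obtain a strongly convex $C^\infty$ function $f$ with bounded Hessian, such that $c_i\nabla f(x_i)=w_i$ for $1\le i\le2N$.

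*Step 5: the remaining step sizes.* So far the indices $2N<k\le n$ correspond to step size zero. Replace the vectors $w_k=0$ at these indices by small unknown vectors $W_k$, and subtract $\sum W_k$ from $w_{2N}$. Call the new periodic sequence $w(W)$. Its mean is still zero. By (S), there is then a unique $n$-periodic solution $x(W)$ of (3) with the same mean as $x$. It is affine in $W$.

The points $x_1,\dots,x_{2N}$ are distinct by (16). Choose smooth functions $\chi_i$ with disjoint compact supports, with $\chi_i=1$ near $x_i$. Define

$$f_W(x)=f(x)+\sum_{i=1}^{2N}\chi_i(x)\,\big\langle c_i^{-1}w_i(W)-\nabla f(x_i(W)),\,x\big\rangle .$$

For $W$ in a small closed ball, $f_W$ is strongly convex with bounded Hessian, and $c_i\nabla f_W(x_i(W))=w_i(W)$ for $1\le i\le2N$.

For small $\tau>0$, the continuous map

$$W\mapsto\big(\tau\nabla f_W(x_k(W))\big)_{2N<k\le n}$$

sends this ball into itself. By Brouwer's theorem it has a fixed point. Put $c_k=\tau$ for $2N<k\le n$, and extend the step sizes periodically. Then $x(W)$ is an exact, nonconstant periodic run on $f_W$. $\square$

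**Corollary 3.** *Every LMM of order at least three that satisfies (S) has a cycle as in Theorem 3. So does the inertial method (2) for every $\theta\in(1/3,1)$.*

*Proof.* A method of order at least three has $b=0$, and it is not A-stable by Dahlquist's theorem [6]. The inertial method has $b=(1-3\theta)/2<0$, so it is not A-stable by (5). $\square$

The dimension and the ratios of consecutive step sizes depend on the method. Example 1 shows that large ratios can be unavoidable.

## 5. A case of convergence without A-stability

The assumption "$m\le2$ or $b\le0$" cannot be dropped from Theorem 3. The reason is that, for any step sizes, some iterate in each block has the smallest function value. This rules out certain rotations.

**Proposition 1.** *For all small $\eta>0$, the three-step method*

$$p=1-t,\qquad q=1+\Big(2\eta-\frac23\Big)t+t^2-\frac13t^3$$

*is not A-stable, but is convergent for all step sizes with $\inf c_k>0$.*

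*Proof.* With $\gamma=1+2\eta$ we have

$$\frac qp=\frac\gamma2\,\frac{1+t}{1-t}+\frac{3-4t+2t^2}6-\eta. \tag{19}$$

On the circle, the real part of (19) is $\frac16|1-t+t^2|^2-\eta$. This is negative at $\omega=\pi/3$, so the method is not A-stable.

Put $d_k=w_k-w_{k-1}+w_{k-2}$. We claim that there is a $\delta>0$ such that, for all small $\eta$ and $\sigma$, every run satisfies

$$\sum_{i=k-5}^k\|d_i\|^2\ge\delta\sum_{i=k-7}^k\|w_i\|^2\qquad(k\ge10). \tag{20}$$

Suppose not. Take violating blocks with $\delta,\eta,\sigma\to0$, scaled so that the sum on the right is $1$. In each block, let $j\in[k-5,k]$ minimize $f(\tilde x_j)$. Then

$$\langle w_i,\tilde x_i-\tilde x_j\rangle\ge-c_i\epsilon_i\qquad(k-5\le i\le k).$$

The differences $x_i-x_j$ lie in the span of the eight vectors $w_i$. Align the indices, embed these spans in $\mathbb R^8$, and pass to a subsequence. By (4), the limit is a nonzero block with $d_i=0$ and $\langle w_i,x_i-x_j\rangle\ge0$ at six consecutive indices.

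Since $d_i=0$, we have $w_l=\operatorname{Re}(Ze^{i\pi l/3})$ for a complex vector $Z$. For $\eta=0$, the value of (19) at $t=e^{-i\pi/3}$ is $-i/\sqrt3$. So at the six indices $x_l=Y(l)$, where

$$Y(s)=\text{const}+\operatorname{Re}(iZe^{i\pi s/3})/\sqrt3,\qquad Y'(l)=-\frac{\pi}{3\sqrt3}\,w_l .$$

The derivative of $\|Y(s)-Y(j)\|^2$ is a trigonometric polynomial of degree at most two in $\pi s/3$, with mean zero. Its values at the six equally spaced points are nonpositive and sum to zero. So it has six zeros in a period, and vanishes identically. Then $Y$ is constant and $Z=0$, a contradiction. This proves (20).

By (3) and (19), there is a sequence with $z_k=z_{k-1}-\gamma w_k$ such that

$$x_k=\tfrac12(z_k+z_{k-1})-\tfrac16(3w_k-4w_{k-1}+2w_{k-2})+\eta w_k\qquad(k\ge2).$$

If $w$ is replaced by zero outside $[0,K]$, then

$$\sum_k\langle w_k,3w_k-4w_{k-1}+2w_{k-2}\rangle=\|(1-t+t^2)w\|_2^2\ge\sum_{k=3}^K\|d_k\|^2 .$$

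Take inner products of $x_k-\bar x$ with $w_k$, sum, and use (4). For every minimizer $\bar x$ we obtain

$$\sum_{k=3}^KG_k(\bar x)+\frac{\|z_K-\bar x\|^2}{2\gamma}+\frac16\sum_{k=3}^K\|d_k\|^2\le C+(\eta+2\sqrt\sigma+2\sigma)\sum_{k=3}^K\|w_k\|^2,$$

with $C$ independent of $K$. Summing (20) shows that $\sum_{k=3}^K\|d_k\|^2\ge\frac\delta6\sum_{k=3}^K\|w_k\|^2$ for $K\ge10$. So for small $\eta$ and $\sigma$, the last term on the right is absorbed by the left side. It follows that $\sum\|w_k\|^2<\infty$, that $\sum G_k(\bar x)<\infty$, and that $\{z_k\}$, hence $\{\tilde x_k\}$, is bounded. Lemma 1 completes the proof. $\square$
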